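\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\DL}{\mathcal{DL}_{\mathbf{D}}^{4,\!\times}}
\newcommand{\flqsr}{\mathsf{4LQS^R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fB}{\mathfrak{B}}
\newcommand{\Self}{\mathit{Self}}

\title{Which SWRL rules can the description logic $\DL$ represent?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We ask which sets of SWRL rules can be replaced by a knowledge base of the description logic $\DL$, when fresh names and all the constructs of the logic are allowed. We consider rules without constants, equality, or data atoms. A finite set of such rules is \emph{tame} if its roles are defined by role chains, followed by non-recursive rules; rules deriving concepts or a contradiction are unrestricted. We prove that a tame set is representable if and only if it is equivalent to a set of rules of treewidth at most two, and that this is decidable. For a single non-recursive rule the problem is NP-complete. The proof rests on a Ramsey construction that controls walks of unbounded length, and it also characterizes the tame sets expressible with $k\ge 3$ universal quantifiers and auxiliary predicates of arity less than $k$.

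It follows that negation, union, nominals, cardinality restrictions, and data types never help to represent a tame set. Tameness cannot be dropped: we give two Horn rules that can be represented together by means of role union, but are not equivalent to any set of rules of treewidth at most two.
\end{abstract}

\section{Introduction}

The set-theoretic fragment $\flqsr$ \cite{CN13} has been used to define description logics with rich role constructs \cite{CLNS15}. One of them, $\DL$, was introduced in \cite{CNS16}, and Cantone, Nicolosi-Asmundo, and Santamaria studied its ABox reasoning services in \cite{CNS17}. It has Boolean operations on roles, products of concepts, and role chain axioms with no regularity condition. One motivation given in \cite{CNS17} is that these constructs can represent rule languages such as SWRL. This raises the question of exactly which rules they represent, by a translation that does not depend on the ABox. Consider, for instance, the rule
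\begin{equation}\label{eq:sibling}
\begin{split}
&\mathit{mother}(x,m)\wedge\mathit{father}(x,f)\wedge\mathit{mother}(y,m)\wedge\mathit{father}(y,f)\\
&\qquad\wedge\mathit{married}(m,f)\ \to\ \mathit{sibling}(x,y).
\end{split}
\end{equation}
Without the atom $\mathit{married}(m,f)$, two role chains and an intersection represent it. We shall see that no knowledge base represents the full rule.

Sufficient conditions for translating rules are well known. Rules with tree-shaped bodies were translated into $\mathcal{SROIQ}$, subject to its restrictions on roles, in \cite{GSH08,KRH08}. Carral and Hitzler \cite{CH12} used role conjunction to cover some cyclic bodies. For positive formalisms a converse is also known: Dalmau, Kolaitis, and Vardi \cite{DKV02} showed that a Boolean conjunctive query has an existential positive definition with $k$ variables exactly when its core has treewidth less than $k$. Figueira and Morvan \cite{FM22} showed how to decide whether a union of conjunctive regular path queries is equivalent to one of a given treewidth. These results give no lower bound for $\DL$, since a knowledge base can use fresh roles to guess a linear order, a colouring of pairs, or a family of partial functions. Guessed unary predicates can be analysed with structures of large girth \cite{FV98,FKL17}, but here all pairs of elements carry guesses. Related expressibility questions for graph classes are collected in \cite{GP24}.

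Here we answer the question for \emph{tame} sets of rules without constants, equality, or data atoms. These include all non-recursive sets and all sets without role atoms in their heads, and either kind may be built on roles defined by arbitrary role chain axioms. A tame set is representable exactly when it is equivalent to a set of rules of treewidth at most two (Theorem~\ref{thm:main}). This remains true if the knowledge base is only required to give the right answers to ground queries, in the sense of \cite{CNS17}. The condition is decidable (Theorem~\ref{thm:decide}), although role chains can define non-regular context-free languages. Finally, the characterization fails for a set of two rules that is not tame (Theorem~\ref{thm:counter}). To our knowledge, no such characterization was known for translations that may guess binary relations, even for a single non-recursive rule.

Our main tool is the partite construction of Ne\v{s}et\v{r}il and R\"odl \cite{NR89}. Hubi\v{c}ka and Ne\v{s}et\v{r}il \cite{HN19} iterated it to control all substructures of bounded size. Role chains can follow walks of any length, so we need to control a bounded number of arbitrarily long walks (Theorem~\ref{thm:lift}). We do so by running the construction on points that stand for connected components, an idea akin to Otto's coset acyclicity \cite{Otto12}.

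\section{Preliminaries}

\subsection{The logic $\DL$}

We recall the syntax and refer to \cite{CNS17} for the semantics, which is the usual one. Concept terms, abstract role terms, and concrete role terms are given by
\begin{align*}
C,D&\longrightarrow \text{name}\mid\top\mid\bot\mid\neg C\mid C\sqcup D\mid C\sqcap D\mid\{a\}\mid\exists R.\Self\mid\exists R.\{a\}\mid\exists P.\{e\},\\
R,R'&\longrightarrow \text{name}\mid U\mid R^-\mid\neg R\mid R\sqcup R'\mid R\sqcap R'\mid R_{C|}\mid R_{|C}\mid R_{C|D}\mid id(C)\mid C\times D,\\
P,P'&\longrightarrow \text{name}\mid\neg P\mid P\sqcup P'\mid P\sqcap P'\mid P_{C|}\mid P_{|t}\mid P_{C|t}.
\end{align*}
Here $a$ is an individual, $e$ a data constant, and $t$ a data type term; subscripts denote domain and range restrictions. A knowledge base is a finite set of statements of the following kinds:
\begin{itemize}
\item[-] inclusions and equivalences between terms, and chains $R_1\ldots R_n\sqsubseteq R$;
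\item[-] symmetry, asymmetry, reflexivity, irreflexivity, and transitivity of abstract roles, and disjointness and functionality of roles;
\item[-] $C\sqsubseteq\forall R.D$, $\exists R.C\sqsubseteq D$, ${\ge_n}R.C\sqsubseteq D$, $C\sqsubseteq{\le_n}R.D$, and their analogues for concrete roles;
\item[-] ABox assertions.
\end{itemize}

We call a knowledge base \emph{positive} if all its statements have the form $R_1\sqsubseteq R_2$ or $R_1R_2\sqsubseteq R_3$, with abstract role terms built from names, $\top$, and $\bot$ by means of $\sqcap$, $\times$, inverse, and $\exists R.\Self$.

For $k\ge3$, a \emph{$k$-universal theory} is a finite set of sentences $(\forall z_1)\ldots(\forall z_k)\varphi$, where $\varphi$ is quantifier-free and may contain equality, constants, and predicates of arity less than $k$. For example, the purely universal $\flqsr$-formulae of level 1 with at most $k$ quantifiers and no variables of sort 2 can be read as such sentences.

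\subsection{Rules and their representations}

Let $\Sigma$ be a finite set of concept names and abstract role names, not containing $U$. A \emph{rule} is a universally quantified implication $\beta\to\alpha$. Its body $\beta$ is a finite conjunction of atoms $C(x)$ and $R(x,y)$ over $\Sigma$, whose arguments are variables, and its head $\alpha$ is such an atom or $\bot$. We often regard $\beta$ as a set. Head variables need not occur in the body. A \emph{program} is a finite set of rules. Rules have their first-order meaning, and two programs are \emph{equivalent} if they have the same models. A positive knowledge base amounts to a program, over its own names, with at most three variables per rule.

The \emph{graph} of a rule has the variables as vertices. Two distinct variables are adjacent if they occur together in an atom of the body \emph{or in the head}. The \emph{width} of a rule is the treewidth of its graph, and the width of a program is the largest width of its rules. We use the standard facts that a bound on treewidth is preserved by taking minors and by gluing graphs along a clique.

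A \emph{chain rule} has distinct variables $x_0,\ldots,x_n$, with $n\ge1$, and head $R(x_0,x_n)$. Its body consists of one role atom $R_i(x_{i-1},x_i)$ or $R_i(x_i,x_{i-1})$ for each $i=1,\ldots,n$, and of any concept atoms on these variables.

\begin{definition}
A program is \emph{tame} if its role names can be given ranks in $\mathbb N$ so that, for every rule whose head has a role name $R$:
\begin{itemize}
\item[-] if $R$ has rank $0$, the rule is a chain rule and all its roles have rank $0$;
\item[-] if $R$ has positive rank, all roles in the body have smaller rank.
\end{itemize}
No condition is imposed on rules whose head is a concept atom or $\bot$.
\end{definition}

Let $\K$ be a knowledge base or a first-order theory, possibly using names outside $\Sigma$. A \emph{test} for $\K$ is a finite set of ground $\Sigma$-atoms and negated ground $\Sigma$-atoms whose individuals do not occur in $\K$.

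\begin{definition}
$\K$ \emph{represents} a program $\Pi$ if the $\Sigma$-reducts of the models of $\K$, taken on the abstract domain, are exactly the models of $\Pi$. It \emph{simulates} $\Pi$ if the same tests are consistent with $\K$ and with $\Pi$.
\end{definition}

Representation implies simulation. In the HOCQA problem of \cite{CNS17}, a query is a conjunction of literals, and a ground query has a solution exactly when it is consistent with the knowledge base. Hence any translation of $\Pi$ that preserves HOCQA answers must simulate $\Pi$.

\section{Representing tame programs by $\DL$-knowledge bases}

The goal of this section is the following characterization.

\begin{theorem}\label{thm:main}
For a tame program $\Pi$, the following are equivalent:
\begin{itemize}
\item[(a)] a $\DL$-knowledge base simulates $\Pi$;
\item[(b)] a $\DL$-knowledge base represents $\Pi$;
\item[(c)] a positive $\DL$-knowledge base represents $\Pi$;
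\item[(d)] $\Pi$ is equivalent to a program over $\Sigma$ of width at most $2$.
\end{itemize}
Moreover, for every $k\ge3$, a tame program is simulated, or represented, by a $k$-universal theory if and only if it is equivalent to a program over $\Sigma$ of width less than $k$.
\end{theorem}

The main implication is from (a) to (d), and the plan is as follows. Take a finite structure $\fA$ satisfying all consequences of $\Pi$ of width at most 2. We build a large model of $\Pi$ out of copies of the three-element substructures of $\fA$. However the fresh names are interpreted there, we can select one copy of each triple so that the selected copies agree on common pairs. A knowledge base can only inspect triples, so it must accept $\fA$. Therefore $\fA$ satisfies $\Pi$.

\subsection{Translation and locality}

The first lemma uses the familiar elimination of variables (cf.\ \cite{CH12,DKV02}).

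\begin{lemma}\label{lem:upper}
Every program of width at most $2$ is represented by a positive knowledge base. For $k\ge3$, every program of width less than $k$ is represented by a $k$-universal theory.
\end{lemma}
\begin{proof}
We treat each rule $\beta\to\alpha$ separately, with its own fresh names. Suppose first that its width is at most 2. If $\alpha$ has two distinct variables, call them $y,w$, in this order. Otherwise let $y$ be the variable of $\alpha$, or a new variable if $\alpha=\bot$, and add to the graph a new vertex $w$ adjacent to $y$. Add edges to obtain a 2-tree. A 2-tree can be reduced to any one of its edges by repeatedly deleting a vertex of degree 2 with adjacent neighbours; we reduce ours to $yw$.

Let $C_u$ be the intersection of $\top$, of all $C$ with $C(u)\in\beta$, and of all $\exists R.\Self$ with $R(u,u)\in\beta$. For an edge $uv$, let $R_{uv}$ be the intersection of $C_u\times C_v$, of all $R$ with $R(u,v)\in\beta$, and of all $R^-$ with $R(v,u)\in\beta$. We always read $R_{vu}$ as $R_{uv}^-$. When deleting a vertex $z$ with neighbours $u,v$, take a fresh role $X$, write the axiom $R_{uz}R_{zv}\sqsubseteq X$, and replace $R_{uv}$ by $R_{uv}\sqcap X$. At the end, write the inclusion of $R_{yw}$ in
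\[
R,\qquad(\exists R.\Self)\times\top,\qquad C\times\top,\qquad\text{or}\qquad\bot\times\bot,
\]
according as $\alpha$ is $R(y,w)$, $R(y,y)$, $C(y)$, or $\bot$.

In a model of these axioms, an assignment satisfying $\beta$ satisfies all the current terms $R_{uv}$ at every stage, and so it satisfies $\alpha$. Conversely, in a model of the rule, interpret each $X$ as the composition on the left of its axiom. Every pair in the final $R_{yw}$ then extends to an assignment satisfying $\beta$, so the last axiom holds too.

For general $k$, take a tree decomposition of width less than $k$ in which adjacent bags are distinct, rooted at a bag containing the variables of $\alpha$. Give each other node a fresh predicate on the variables it shares with its parent. For each node write one implication: the atoms of $\beta$ within its bag and the atoms of its children imply its own atom, or $\alpha$ at the root. The verification is the same.\qed
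\end{proof}

We next isolate the only property of knowledge bases needed for the converse. Let $A$ be a finite set with $|A|\ge k$, and let $\chi$ be a colouring of $\Delta^{k-1}$, for some set $\Delta$. A family of maps $s_S\colon S\to\Delta$, indexed by the $k$-element subsets $S$ of $A$, is \emph{$\chi$-coherent} if
\[
\chi(s_S(\bar a))=\chi(s_{S'}(\bar a))\qquad\text{for all $S,S'$ and all }\bar a\in(S\cap S')^{k-1}.
\]
We say that $\K$ is \emph{$k$-local} if there is a number $c$ such that every model $\I$ of $\K$ has a $c$-colouring $\chi$ of $(\Delta^{\I})^{k-1}$ with the following property. For every such $A$ and every $\chi$-coherent family $(s_S)$, there are a model $\J$ of $\K$ and a map $g\colon A\to\Delta^{\J}$ such that, for all $S$, each $\Sigma$-atom with arguments in $S$ has the same truth value in $\J$ under $g$ as in $\I$ under $s_S$.

\begin{lemma}\label{lem:local}
Every $k$-universal theory is $k$-local. Every $\DL$-knowledge base is $3$-local.
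\end{lemma}
\begin{proof}
Let $\I$ be a model of a $k$-universal theory whose set of constants is $O$. Colour a $(k-1)$-tuple by the set of atomic formulae it satisfies, allowing equality, the constants in $O$, and the predicates of the theory and of $\Sigma$. The number of colours is bounded independently of $\I$.

Given a coherent family, extend each $s_S$ to $S\uplus O$ by $o\mapsto o^{\I}$. On $A\uplus O$, interpret each predicate, and also the equality symbol, by evaluating it in $\I$ under any $s_S$ defined on its arguments. By coherence the choice of $S$ is immaterial. Any $k$ elements lie in the domain of one $s_S$, so the resulting structure satisfies every universal sentence with at most $k$ variables that is true in $\I$. Among these are the axioms of the theory and the axioms stating that equality is a congruence. The quotient by this congruence is the required $\J$.

Now let $\K$ be a knowledge base. Regard each term $\exists P.\{e\}$ in $\K$ as a unary predicate. Then concept terms and abstract role terms are quantifier-free formulae in one and two variables, respectively. Set aside the statements about concrete roles and data types. The others are universal sentences with at most three variables, except for long chains and cardinality restrictions. Split long chains into chains of length two by fresh roles. Rewrite ${\ge_n}R.C\sqsubseteq D$ as $\neg D\sqsubseteq{\le_{n-1}}R.C$, or as $\top\sqsubseteq D$ if $n=0$. Replace $C\sqsubseteq{\le_n}R.D$ by sentences saying that $R_{C|D}$ is contained in the union of $n$ fresh functional roles. This gives a 3-universal theory $\Theta$ which implies the statements not set aside, and every model $\I$ of $\K$ expands to a model of $\Theta$.

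Apply the first part to this expansion. Each element $d$ of the resulting $\J$ satisfies the same atomic formulae in one variable as some element $d'$ of $\I$. If $d=o^{\J}$ for an individual $o$, we can and do take $d'=o^{\I}$. Give $\J$ the data domain of $\I$, and give $d$ the same fillers as $d'$ for each concrete role name. By induction on terms, $d$ and $d'$ belong to the same concept terms of $\K$ and have the same fillers for its concrete role terms. In particular, the predicates $\exists P.\{e\}$ have their intended meaning in $\J$. Each statement set aside either concerns data values alone, or constrains one abstract element at a time through its concepts and fillers. It therefore passes from $\I$ to $\J$.\qed
\end{proof}

\subsection{A Ramsey construction for long walks}

Fix $k\ge3$ and a finite set $A$ with $|A|\ge k$. An \emph{$A$-graph} is a finite nonempty simple graph $G$ in which every vertex $v$ has a \emph{sort} $\pi(v)\in A$, and adjacent vertices have distinct sorts. It is \emph{thin} if its treewidth is less than $k$. The \emph{word} of a walk $v_0\ldots v_n$, where $n\ge0$, is $\pi(v_0)\ldots\pi(v_n)$. Such a word is \emph{proper}, that is, nonempty and without two equal consecutive letters. For $Z\subseteq A$, a \emph{$Z$-component} is a connected component of the subgraph induced by $\pi^{-1}(Z)$. A clique meets at most one $Z$-component.

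\begin{theorem}\label{thm:lift}
For all $c,\ell\ge1$ there is an $A$-graph $G$ with the following properties.
\begin{itemize}
\item[(R)] For every $c$-colouring $\chi$ of $V(G)^{k-1}$ there is a $\chi$-coherent family $(s_S)$ such that each $s_S(S)$ is a clique and $\pi(s_S(a))=a$ for $a\in S$.
\item[(W)] For every list of at most $\ell$ walks in $G$, there are a thin $A$-graph $T$ and a map $\iota$ from their end vertices to $V(T)$ such that, for each listed walk, from $u$ to $v$ say, $T$ has a walk from $\iota(u)$ to $\iota(v)$ with the same word.
\end{itemize}
\end{theorem}

The proof needs some definitions and three lemmas. For $Y\subseteq A$ put
\[
\Omega_Y=\{Z\subseteq A: Z\cap Y\neq\emptyset\},
\]
and note that $\Omega_Y$ determines $Y$. A \emph{frame} consists of finitely many \emph{points}, each labelled by a nonempty subset of $A$, and a nonempty set of \emph{cells}. A cell over a $k$-element set $S\subseteq A$ is a map $t$ assigning to each $Z\in\Omega_S$ a point with label $Z$. The restriction of $t$ to $\Omega_Y$, for $Y\subseteq S$, is written $t|Y$. It is a \emph{side} over $Y$ if $|Y|=k-1$, and a \emph{corner} if $|Y|=1$. One should think of $t$ as a clique and of $t(Z)$ as a name for the $Z$-component that it meets.

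Fix a number $r$ of colours. A frame $F'$ \emph{covers} a frame $F$ if there is a label-preserving map $p$ from the points of $F'$ to those of $F$, sending cells to cells, with the following property. For every $r$-colouring $\gamma'$ of the sides of $F'$ there is an $r$-colouring $\gamma$ of the sides of $F$ such that every cell $t$ of $F$ equals $p\circ t'$ for a cell $t'$ of $F'$ with $\gamma'(t'|Y)=\gamma(t|Y)$ for all its sides. Covering is transitive.

A list of sides $e_1,\ldots,e_m$, over $Y_1,\ldots,Y_m$, is \emph{flat} if it has a \emph{witness}: a thin $A$-graph with cliques $Q_1,\ldots,Q_m$ such that $\pi(Q_i)=Y_i$ and, for all $Z\in\Omega_{Y_i}\cap\Omega_{Y_j}$,
\begin{equation}\label{eq:flat}
e_i(Z)=e_j(Z)\quad\Longrightarrow\quad Q_i\text{ and }Q_j\text{ meet the same $Z$-component}.
\end{equation}
A frame is \emph{$m$-flat} if every list of $m$ of its sides, repetitions allowed, is flat. Shorter lists are then flat as well. Every frame is 1-flat. We shall glue witnesses along cliques with the same set of sorts, identifying vertices of equal sort. The result is again a thin $A$-graph.

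\begin{lemma}\label{lem:partite}
For $m\ge2$, every $(m-1)$-flat frame $F$ is covered by an $m$-flat frame.
\end{lemma}
\begin{proof}
Let $\sigma_1,\ldots,\sigma_q$ be the sides of $F$. We construct frames $N_0,\ldots,N_q$, each with a label-preserving map $p$ to $F$ that sends its cells onto the cells of $F$. The frame $N_0$ consists of pairwise disjoint copies of the cells of $F$.

Suppose that $N=N_{h-1}$ is given, and let $\sigma=\sigma_h$ be over $Y$. Let $\Lambda$ be the nonempty set of sides $e$ of $N$ with $p\circ e=\sigma$. A \emph{line} is a word $L\in(\Lambda\cup\{*\})^n$ with at least one star, and $L[e]$ is the result of replacing its stars by $e$. By the Hales--Jewett theorem \cite{HJ63}, we can choose $n$ so that, for every $r$-colouring of $\Lambda^n$, the set $\{L[e]:e\in\Lambda\}$ is monochromatic for some line $L$.

Call a point $x$ of $N$, with label $Z$, \emph{shared} if $Z\in\Omega_Y$ and $p(x)=\sigma(Z)$. For a line $L$ and a shared point $x$ with label $Z$, put
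\[
\varphi_L(x)=(x_1,\ldots,x_n),\qquad
x_d=\begin{cases}x&\text{if }L(d)=*,\\ e(Z)&\text{if }L(d)=e\in\Lambda.\end{cases}
\]
If $x$ is not shared, let $\varphi_L(x)$ be a new point, private to the pair $(x,L)$. The points of $N_h$ are all the $\varphi_L(x)$, and its cells are all the $\varphi_L\circ t$ with $t$ a cell of $N$. The point $\varphi_L(x)$ inherits the label and the $p$-image of $x$. This is unambiguous, since all entries of a tuple have the same label and $p$-image. Each $\varphi_L$ is injective.

\smallskip\noindent\emph{$N_q$ covers $F$.}
For $e\in\Lambda$, the side $\varphi_L\circ e$ depends only on the word $L[e]$, and every word in $\Lambda^n$ has this form. Thus a colouring of the sides of $N_h$ induces a colouring of $\Lambda^n$. For some line $L$, all the sides $\varphi_L\circ e$ with $e\in\Lambda$ then have one colour, which we call $\gamma(\sigma_h)$. Pull the colouring back to $N_{h-1}$ along $\varphi_L$. Doing this for $h=q,\ldots,1$ yields a copy of $N_0$ in $N_q$ in which every side with $p$-image $\sigma_h$ has colour $\gamma(\sigma_h)$. Its cells are the required ones.

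\smallskip\noindent\emph{Each $N_h$ is $m$-flat.}
For $N_0$, a disjoint union of $k$-cliques, one for each cell, is a witness. Assume that $N=N_{h-1}$ is $m$-flat. Consider sides $e_i=\varphi_{L_i}\circ f_i$ of $N_h$, for $i=1,\ldots,m$, where the $f_i$ are sides of $N$. Group the indices $i$ according to the line $L_i$. There are three cases.
\begin{enumerate}
\item \emph{Some coordinate is a star in all the $L_i$.} Then $e_i(Z)=e_j(Z)$ implies $f_i(Z)=f_j(Z)$, so a witness for $f_1,\ldots,f_m$ serves.

\item \emph{Every group has at most $m-2$ members.} For each group, its sides $p\circ e_i$ together with $\sigma$ form a flat list in $F$. Glue witnesses for these lists along their cliques for $\sigma$. Condition (\ref{eq:flat}) holds within each group. If $e_i(Z)=e_j(Z)$ with $L_i\neq L_j$, this point is not private, so its $p$-image is $\sigma(Z)$. Hence both $Q_i$ and $Q_j$ meet the $Z$-component met by the glued clique.

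\item \emph{Neither case applies.} After reordering, $L_1=\cdots=L_{m-1}=L$ and $L_m=L'$, where $L$ and $L'$ have no common star. Choose $d,d'$ with $L(d)=*$ and $L'(d')=*$. Put $g=L'(d)$ and $g'=L(d')$, both of which lie in $\Lambda$. The lists $f_1,\ldots,f_{m-1},g$ and $g',f_m$ are flat in $N$. Glue their witnesses along the cliques for $g$ and $g'$. For $i,j<m$, condition (\ref{eq:flat}) follows from the injectivity of $\varphi_L$. If $e_i(Z)=e_m(Z)$ with $i<m$, this point is a tuple. Its coordinates $d$ and $d'$ give $f_i(Z)=g(Z)$ and $g'(Z)=f_m(Z)$. So $Q_i$ and $Q_m$ meet the $Z$-component met by the glued clique.\qed
\end{enumerate}
\end{proof}

The next two lemmas reduce long walks to boundedly many connectivity conditions. Call a nonempty word \emph{$h$-rich} if it is a single letter, or a concatenation of $h$ words each of which contains all of its letters.

\begin{lemma}\label{lem:rich}
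For every $\ell$ and every function $h\colon\mathbb N\to\mathbb N_{\ge1}$ there is an $M$ such that any list of at most $\ell$ nonempty words over $A$ can be cut into a total of $m\le M$ factors, all of them $h(m)$-rich.
\end{lemma}
\begin{proof}
Start with the words themselves. Suppose that there are currently $m$ factors and that one of them, with set of letters $Z$, is not $h(m)$-rich. Repeatedly cut off its shortest prefix containing all of $Z$. This gives fewer than $h(m)$ blocks and a remainder that misses a letter of $Z$. Detach the last letter of each block and discard empty pieces. We obtain at most $2h(m)$ factors, each of which is a single letter or has fewer than $|Z|$ distinct letters.

Give single letters weight 0, and every other factor its number of distinct letters. A step replaces one weight by at most $2h(m)$ smaller ones. There are finitely many initial multisets of weights, each multiset has finitely many possible successors, and no infinite sequence of such replacements exists. By K\"onig's lemma only finitely many multisets are reachable. Let $M$ bound their sizes.\qed
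\end{proof}

\begin{lemma}\label{lem:ear}
Let $T$ be a thin $A$-graph with a walk from $u$ to $v$ whose word is a subsequence of a proper word $w$. If $w$ begins with $\pi(u)$ and ends with $\pi(v)$, then $T$ extends to a thin $A$-graph having a walk from $u$ to $v$ with word $w$.
\end{lemma}
\begin{proof}
If the walk has an edge, embed its word in $w$ so that the first and last positions are matched. For each step of the walk, add a new path parallel to its edge, whose inner vertices carry the letters skipped at that step. If the walk has no edge and $|w|>1$, attach at $u$ a cycle or a pendant edge carrying the inner letters of $w$. Each operation glues on a graph of treewidth at most $2<k$ along a clique.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lift}]
Being a witness for a list of sides depends only on the sets $Y_i$ and on which equalities $e_i(Z)=e_j(Z)$ hold. For lists of bounded length there are finitely many possibilities. So there is a function $h$ such that every flat list of at most $2m$ sides, in any frame, has a witness with at most $h(m)$ vertices. Take $M$ from Lemma~\ref{lem:rich}, and let $r=c^{(k-1)^{k-1}}$.

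Let $F_A$ be the frame with one point for each label and one cell over each $k$-element set. It has exactly one side over each $(k-1)$-element set. By repeated use of Lemma~\ref{lem:partite}, it is covered by a $2M$-flat frame $F$. The vertices of $G$ are the corners of $F$, where $t|\{a\}$ has sort $a$. Two distinct corners are adjacent if they belong to a common cell. Since $k\ge3$, every vertex and every edge lies in a side.

\smallskip\noindent(R) Colour each side by the table of the values of $\chi$ on the $(k-1)$-tuples of its corners, arranged according to a fixed order on $A$. This uses at most $r$ colours. Since $F$ covers $F_A$, there are cells $t_S$, one over each $S$, such that the colour of $t_S|Y$ depends only on $Y$. Put $s_S(a)=t_S|\{a\}$. The coherence equation holds whenever $|S\cap S'|=k-1$. It follows in general, because $S$ can be changed into $S'$ one element at a time while keeping $S\cap S'$.

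\smallskip\noindent(W) Cut the vertex sequences of the walks into a total of $m\le M$ segments with $h(m)$-rich words. Choose a side containing each edge that joins two consecutive segments, and a side containing each end of a walk. This is a list of at most $2m$ sides $e_i$, so it has a witness $T$ with at most $h(m)$ vertices.

For a corner $v$ of $e_i$ with sort $a$, let $\iota(v)$ be the vertex of sort $a$ in $Q_i$. This does not depend on $i$, by (\ref{eq:flat}) with $Z=\{a\}$, since $\{a\}$-components are single vertices. The map $\iota$ is defined at the ends of all segments, and it sends the joining edges to edges.

Consider a segment from $u$ to $v$ with more than one vertex, and let $Z$ be its set of sorts. Consecutive corners on it are restrictions of one cell, so they have the same value at $Z$. Thus $u(Z)=v(Z)$. By (\ref{eq:flat}), the vertices $\iota(u)$ and $\iota(v)$ are joined in $T$ by a path with sorts in $Z$ and at most $h(m)$ vertices. By richness, the word of this path is a subsequence of the word of the segment. Apply Lemma~\ref{lem:ear} to each segment in turn, and concatenate the resulting walks with the joining edges.\qed
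\end{proof}

\subsection{Proof of the characterization}

Fix a tame program $\Pi$, a number $k\ge3$, and a finite $\Sigma$-structure $\fA$ whose domain $A$ has at least $k$ elements. Let $\Pi_k$ be the set of all rules over $\Sigma$ of width less than $k$ that are entailed by $\Pi$.

A $\Sigma$-atom on the vertices of an $A$-graph $G$ is \emph{local} if it is a concept atom or if its two arguments are equal or adjacent. Its \emph{projection} is obtained by applying $\pi$ to the arguments. Let $G^0$ be the structure on $V(G)$ whose true atoms are the local atoms with projection true in $\fA$. Let $G^*$ be the closure of $G^0$ under those rules of $\Pi$ whose head is a role atom.

A \emph{defect} of $G$ is an instance of a rule of $\Pi$ whose body is true in $G^*$ and whose head is $\bot$ or a local atom with projection false in $\fA$. Directly from the definitions:
\begin{equation}\label{eq:nodefect}
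\text{if $G$ has no defect, then $G^*\models\Pi$ and $G^*$ agrees with $G^0$ on local atoms.}
\end{equation}

\begin{lemma}\label{lem:thin}
$\fA\models\Pi_k$ if and only if no thin $A$-graph has a defect.
\end{lemma}
\begin{proof}
Let a thin $T$ have a defect with head $\alpha$. Regard the vertices as variables, and let $\beta$ be the set of atoms true in $T^0$. The graph of $\beta\to\alpha$ is a subgraph of $T$. Every homomorphism from $T^0$ to a model of $\Pi$ is also a homomorphism from $T^*$, so $\Pi$ entails $\beta\to\alpha$. This rule therefore belongs to $\Pi_k$, and $\fA$ violates it under the assignment $\pi$.

Conversely, let $\fA$ violate a rule of $\Pi_k$ under an assignment $\nu$. In the graph of the rule, contract every edge whose ends have the same value under $\nu$. This gives a thin $A$-graph $T$, with sorts given by $\nu$. (If the rule has no variables, let $T$ be a single vertex.) Under the contraction map the body is true in $T^0$, and the head is $\bot$ or a local atom false in $T^0$. If $T$ had no defect, then by (\ref{eq:nodefect}) $T^*$ would be a model of $\Pi$ violating a consequence of $\Pi$.\qed
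\end{proof}

A \emph{pattern} is a finite list of constraints $(x,W,y)$, where $x,y$ are variables and $W$ is a context-free language of proper words over $A$. An $A$-graph \emph{matches} it if the variables can be mapped to vertices so that, for each constraint, some walk from the image of $x$ to the image of $y$ has its word in $W$. The next lemma is the only place where tameness is used.

\begin{lemma}\label{lem:pattern}
From $\Pi$ and $\fA$ one can compute finitely many patterns such that an $A$-graph has a defect if and only if it matches one of them.
\end{lemma}
\begin{proof}
For a role name $R$ put
\[
W_0(R)=\{a:\fA\models R(a,a)\}\cup\{ab: a\neq b,\ \fA\models R(a,b)\}.
\]
The constraint $(x,W_0(R),y)$ says that $R(x,y)$ holds in $G^0$. Finite languages express in the same way that a concept atom holds, and that an atom is local with false projection. Concept atoms have the same truth values in $G^0$ and $G^*$.

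For the roles of rank 0, let the sets $W(R)\supseteq W_0(R)$ be the least ones closed under the following operation. Take a chain rule of $\Pi$ with head $R(x_0,x_n)$, and elements $a_0,\ldots,a_n$ that satisfy its concept atoms in $\fA$. For each $i$ take a word $w_i$ from $a_{i-1}$ to $a_i$ that belongs to $W(R_i)$, or whose reversal does if the $i$-th role atom is $R_i(x_i,x_{i-1})$. Concatenate $w_1,\ldots,w_n$, merging the two copies of the letter at each junction, and put the result in $W(R)$. By induction on derivations, in both directions, $R(u,v)$ holds in $G^*$ exactly when some walk from $u$ to $v$ has its word in $W(R)$. If first letters are dropped, merging becomes ordinary concatenation. Hence these languages are effectively context-free, with a nonterminal for each role or inverse role and each pair of end letters.

If $R$ has positive rank, then $R(u,v)$ holds in $G^*$ exactly when it holds in $G^0$ or is the head of a rule instance whose body holds in $G^*$. Substitute this equivalence repeatedly into the definition of a defect, renaming variables apart and identifying them where a head requires it. Ranks decrease, so the process terminates. Distributing the disjunctions gives finitely many conjunctions of constraints.\qed
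\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Lemma~\ref{lem:upper} gives (d)$\Rightarrow$(c) and its analogue for $k$-universal theories, and (c)$\Rightarrow$(b)$\Rightarrow$(a) is immediate. By Lemma~\ref{lem:local}, it remains to show that if a $k$-local $\K$ simulates $\Pi$, then $\Pi$ is equivalent to a finite subset of $\Pi_k$. By compactness it suffices to prove that $\Pi_k$ entails $\Pi$.

Suppose that some model of $\Pi_k$ violates $\Pi$. The violation lies in a finite substructure, which still satisfies $\Pi_k$. Since rules do not contain equality, duplicating elements does not affect their truth. So there is a finite $\fA\models\Pi_k$ with at least $k$ elements that violates $\Pi$.

Let $c$ be the number of colours in the $k$-locality of $\K$, and let $\ell$ bound the number of constraints in each pattern of Lemma~\ref{lem:pattern}. Take $G$ from Theorem~\ref{thm:lift}. If $G$ had a defect, it would match one of the patterns. By (W), a thin $A$-graph would match the same pattern, contrary to Lemma~\ref{lem:thin}. Thus $G$ has no defect.

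Regard the vertices of $G$ as new individuals, and form the test that asserts or denies each local atom according to the truth value of its projection. By (\ref{eq:nodefect}) it is consistent with $\Pi$, so it holds in a model $\I$ of $\K$. Pull the colouring of $\I$ back to $V(G)^{k-1}$ along $v\mapsto v^{\I}$, and take a family $(s_S)$ as in (R). The maps $a\mapsto s_S(a)^{\I}$ form a coherent family in $\I$. All atoms within a clique are local, so under these maps every $\Sigma$-atom has the same truth value as in $\fA$.

By $k$-locality, the test listing all the literals true in $\fA$ is consistent with $\K$. It is not consistent with $\Pi$, because $\fA$ violates a rule. This contradicts simulation.\qed
\end{proof}

\section{An algorithm for the representability problem}

Condition (d) of Theorem~\ref{thm:main} puts no bound on the size of the equivalent program. To decide it we use two classical results. First, the set of subsequences of the words of a context-free language is regular, and an automaton for it can be computed from a grammar \cite{vL78}. Second, it is decidable whether a monadic second-order sentence holds in some finite graph of treewidth less than a given $k$ \cite{Cou90}.

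\begin{theorem}\label{thm:decide}
It is decidable whether a given tame program is represented by a $\DL$-knowledge base. If it is, a positive knowledge base representing it can be computed.
\end{theorem}
\begin{proof}
Take $k=3$. By Theorem~\ref{thm:main} and compactness, we must decide whether $\Pi_3$ entails $\Pi$. Let $n\ge3$ bound the number of variables in each rule of $\Pi$. By passing to a substructure and duplicating elements, a counterexample can be taken to have exactly $n$ elements. So it suffices to decide, for each of the finitely many $n$-element structures $\fA$ violating $\Pi$, whether $\fA\models\Pi_3$. By Lemmas~\ref{lem:thin} and~\ref{lem:pattern}, this reduces to deciding whether some thin $A$-graph matches a given pattern.

Replace each language $W$ in the pattern by the set $W'$ of nonempty words that are subsequences of a word of $W$ with the same first and last letters. Since $W\subseteq W'$, and by Lemma~\ref{lem:ear}, the answer does not change. Treating each pair of end letters separately, we can compute a finite automaton for $W'$. The existence of a walk with word in $W'$ is a reachability condition in the product of the graph with this automaton. It is expressible in monadic second-order logic, with one set variable for each state. The sorts can be given by existentially quantified sets. The question is therefore decidable.

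If the answer is positive, enumerate the programs of width at most 2 until one equivalent to $\Pi$ is found, and apply Lemma~\ref{lem:upper}. Equivalence can be tested because a counterexample to the entailment of a rule needs no more elements than the rule has variables, or one if it has none.\qed
\end{proof}

For a single non-recursive rule the criterion becomes syntactic. The passage to a retract and the hardness reduction below follow \cite{DKV02}.

\begin{corollary}\label{cor:single}
Let $\beta\to\alpha$ be a rule with nonempty body, where $\alpha$ is $\bot$ or has a predicate not occurring in $\beta$. It is represented by a $\DL$-knowledge base if and only if there is a substitution $\theta$, fixing the variables of $\alpha$, such that $\beta\theta\subseteq\beta$ and $\beta\theta\to\alpha$ has width at most $2$. Deciding this is NP-complete.
\end{corollary}
\begin{proof}
If $\theta$ exists, then $\beta\theta\to\alpha$ is equivalent to the given rule and Lemma~\ref{lem:upper} applies.

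Conversely, the rule is tame, so if it is representable it is equivalent to a program of width at most 2. Form the structure on its variables whose true atoms are those of $\beta$ and, if $\alpha\neq\bot$, all atoms with the head predicate other than $\alpha$. This structure violates the rule. So it violates a consequence $\beta'\to\alpha'$ of width at most 2, under some assignment $\nu$. In particular $\alpha'\notin\beta'$.

Applying the given rule to the atoms of $\beta'$ must therefore produce $\alpha'$ or $\bot$. As the rule is non-recursive, one application suffices. Thus there is a substitution $\mu$ with $\beta\mu\subseteq\beta'$ and, if $\alpha\neq\bot$, with $\alpha\mu=\alpha'$. By the choice of the structure, $\beta\mu\nu\subseteq\beta$ and $\alpha\mu\nu=\alpha$. Let $\theta$ be an idempotent positive power of $\mu\nu$. It is the identity on the variables of $\beta\theta\to\alpha$, so $\mu$ is injective on them. Hence $\mu$ embeds the graph of $\beta\theta\to\alpha$ into that of $\beta'\to\alpha'$.

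For membership in NP, guess $\theta$ and test the width in polynomial time. For hardness, given a simple graph $\Gamma$, let $\beta$ list the edges of the disjoint union of $\Gamma$ and a triangle, in both directions, and let $\alpha=\bot$. If $\Gamma$ is 3-colourable, then $\beta$ retracts onto the triangle. If $\theta$ exists, then $\Gamma$ maps homomorphically to a loopless graph of treewidth at most 2, and such graphs are 3-colourable.\qed
\end{proof}

For rule (\ref{eq:sibling}), a substitution $\theta$ must fix $x$ and $y$, and the atom $\mathit{married}(m,f)$ forces it to fix $m$ and $f$. The graph of the rule is the complete graph on four vertices, which has treewidth 3. Hence no $\DL$-knowledge base represents, or even simulates, this rule.

\section{A Horn program with no positive representation}

One might expect that Horn rules never benefit from non-Horn axioms, so that Theorem~\ref{thm:main} would hold for all programs. This is false. Let $\Pi^\circ$ consist of the two rules
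\begin{align}
H(x,y)\wedge H(x,y')\wedge E(z,y)\wedge E(z,y')\wedge E(y,w)&\to E(y',w),\label{eq:r1}\\
\textstyle\bigwedge_{i=1}^3H(x,y_i)\wedge E(y_1,y_2)\wedge E(y_2,y_3)\wedge E(y_3,y_1)&\to\bot.\label{eq:r2}
\end{align}
By Corollary~\ref{cor:single}, rule (\ref{eq:r2}) alone is not representable. Rule (\ref{eq:r1}) makes $E$ behave like a partial function on the $H$-successors of each element. The absence of triangles can then be certified by a colouring, much as for graphs of bounded degree \cite{HH93}. The negative part of the next theorem uses the parity construction of Cai, F\"urer, and Immerman \cite{CFI92}.

\begin{theorem}\label{thm:counter}
The program $\Pi^\circ$ is represented by a positive knowledge base extended with one axiom $H\sqsubseteq X\sqcup X'\sqcup X''$. It is not simulated by any positive knowledge base, and it is not equivalent to any program of width at most $2$.
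\end{theorem}
\begin{proof}
The graph of (\ref{eq:r1}) is $K_{2,3}$, which has treewidth 2. Represent this rule by Lemma~\ref{lem:upper}, and add the following axioms with fresh roles $X_{i,j}$, for $i=1,2,3$ and $j=0,1,2$:
\[
H\sqsubseteq X_{1,0}\sqcup X_{2,0}\sqcup X_{3,0},\qquad
(X_{i,j}\sqcap H)\,E\sqsubseteq X_{i,j+1},\qquad
X_{i,0}\sqcap X_{i,3}\sqsubseteq\bot\times\bot.
\]
If the body of (\ref{eq:r2}) held in a model of these axioms, the pair $(x,y_1)$ would lie in some $X_{i,0}$ and, after three steps, in $X_{i,3}$. So every model satisfies $\Pi^\circ$.

Conversely, take a model of $\Pi^\circ$ and an element $x$. On the set $H_x$ of $H$-successors of $x$, write $y\approx y'$ if $y$ and $y'$ have the same $E$-successors in the whole model. Put $f_x([z])=[y]$ whenever $z,y\in H_x$ and $E(z,y)$. This defines a partial function on classes. Indeed, if $z\approx z'$, $E(z,y)$, and $E(z',y')$, then $E(z,y')$, and (\ref{eq:r1}) applied in both directions gives $y\approx y'$.

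If $f_x^3([z])=[z]$, there is an $E$-walk $z,y_1,y_2,y_3$ in $H_x$ with $y_3\approx z$. Then $E(y_3,y_1)$, contrary to (\ref{eq:r2}). Hence the graph joining each class to its image under $f_x^3$ has no loops. Each of its finite nonempty subgraphs has at most as many edges as vertices, and so has a vertex of degree at most 2. By induction and compactness, the graph is 3-colourable. Choose a colouring for each $x$. Let $X_{i,0}$ consist of the pairs $(x,y)\in H$ such that $[y]$ has colour $i$, and let $X_{i,j+1}$ be the composition of $X_{i,j}\cap H$ with $E$. A pair $(x,y)$ in $X_{i,0}\cap X_{i,3}$ would give $[y]=f_x^3([z])$ with both $[y]$ and $[z]$ of colour $i$. So all the axioms hold.

For the second assertion we define a structure $\fB$. Consider the complete graph on $\{0,1,2,3\}$. An element of $\fB$ is a vertex $i$ together with an assignment of bits to the three edges at $i$, whose sum is odd if $i=0$ and even otherwise. Two elements over distinct vertices $i,j$ are \emph{compatible} if they agree on the edge $ij$. Let $H$ consist of the compatible pairs over $(0,1)$, $(0,2)$, $(0,3)$, and let $E$ consist of those over $(1,2)$, $(2,3)$, $(3,1)$.

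For $S\subseteq\{0,1,2,3\}$, let $\Gamma_S$ be the set of choices of pairwise compatible elements, one over each $i\in S$. If $|S|\le2$, every such choice extends to any further vertex, since one of its three bits is still free to adjust the parity. On the other hand, $\Gamma_{\{0,1,2,3\}}$ is empty: adding the four parities counts each edge twice, yet gives an odd total. Therefore $\fB$ satisfies (\ref{eq:r2}). If the body of (\ref{eq:r1}) holds in $\fB$, then $y$ and $y'$ lie over the same vertex and agree on two distinct edges, so $y=y'$. Thus $\fB\models\Pi^\circ$.

Suppose that a positive $\K$ simulates $\Pi^\circ$. Then $\K$ has a model $\I$ in which all true atoms of $\fB$ hold, the elements of $\fB$ being regarded as individuals. Define $\J$ on $\{0,1,2,3\}$, for all names including the fresh ones, as follows. An atom with set of arguments $S$ is true in $\J$ if it is true in $\I$ under every choice in $\Gamma_S$.

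Regard $\K$ as a set of rules with at most three variables each. Let the body of one of them hold in $\J$ under an assignment with range $S$. Then the body, and hence the head, holds in $\I$ under every choice in $\Gamma_S$. Since $\Gamma_S\neq\emptyset$, the head is not $\bot$. Every choice on the arguments of the head extends to $S$, so the head holds in $\J$. Thus $\J\models\K$. But $\J$ satisfies $H(0,1)$, $H(0,2)$, $H(0,3)$, $E(1,2)$, $E(2,3)$, and $E(3,1)$, a test inconsistent with $\Pi^\circ$. This is a contradiction.

The last assertion now follows from Lemma~\ref{lem:upper}.\qed
\end{proof}

\section{Conclusions and future work}

We have determined which tame programs $\DL$ can represent: those equivalent to programs of width at most two. The condition is decidable, and a positive knowledge base suffices whenever it holds. Among the negative instances is the four-variable rule (\ref{eq:sibling}). Every rule considered here is directly a purely universal $\flqsr$-formula, so a reasoner based on that fragment covers strictly more rules by translating them into set theory than by passing through the description logic.

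Two problems remain open. The first is to characterize the representable programs without assuming tameness, and to determine whether representability is then decidable. By Theorem~\ref{thm:counter}, width at most two is no longer the criterion. The second is to allow constants, equality, and inequality in rules. Equality already changes the answer: if $E(y,w)$ is deleted from the body of (\ref{eq:r1}) and the head is replaced by $y=y'$, the same colouring argument shows that (\ref{eq:r2}) becomes representable together with a rule that derives no role atom.

\begin{thebibliography}{99}

\bibitem{CFI92} J.-Y. Cai, M. F\"urer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica} 12, 1992.

\bibitem{CLNS15} D. Cantone, C. Longo, M. Nicolosi-Asmundo, and D. F. Santamaria. Web ontology representation and reasoning via fragments of set theory. In \emph{Proc.\ RR}, 2015.

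\bibitem{CN13} D. Cantone and M. Nicolosi-Asmundo. On the satisfiability problem for a 4-level quantified syllogistic and some applications to modal logic. \emph{Fundamenta Informaticae} 124, 2013. Extended version: arXiv:1209.1943.

\bibitem{CNS16} D. Cantone, M. Nicolosi-Asmundo, and D. F. Santamaria. Conjunctive query answering via a fragment of set theory (extended version). arXiv:1606.07337, 2016.

\bibitem{CNS17} D. Cantone, M. Nicolosi-Asmundo, and D. F. Santamaria. A set-theoretic approach to ABox reasoning services (extended version). arXiv:1702.03096, 2017.

\bibitem{CH12} D. Carral Mart\'{\i}nez and P. Hitzler. Extending description logic rules. In \emph{Proc.\ ESWC}, LNCS 7295, pp.\ 345--359, 2012.

\bibitem{Cou90} B. Courcelle. The monadic second-order logic of graphs I: Recognizable sets of finite graphs. \emph{Information and Computation} 85, 1990.

\bibitem{DKV02} V. Dalmau, Ph. G. Kolaitis, and M. Y. Vardi. Constraint satisfaction, bounded treewidth, and finite-variable logics. In \emph{Proc.\ CP}, 2002.

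\bibitem{FV98} T. Feder and M. Y. Vardi. The computational structure of monotone monadic SNP and constraint satisfaction: A study through Datalog and group theory. \emph{SIAM Journal on Computing} 28, 1998.

\bibitem{FKL17} C. Feier, A. Kuusisto, and C. Lutz. Rewritability in monadic disjunctive Datalog, MMSNP, and expressive description logics. arXiv:1701.02231, 2017.

\bibitem{FM22} D. Figueira and R. Morvan. Semantic tree-width and path-width of conjunctive regular path queries. arXiv:2212.01679, 2022.

\bibitem{GSH08} F. Gasse, U. Sattler, and V. Haarslev. Rewriting rules into $\mathcal{SROIQ}$ axioms. In \emph{Proc.\ DL}, CEUR-WS 353, 2008.

\bibitem{GP24} S. Guzm\'an-Pro. Local expressions of hereditary classes. arXiv:2401.08796, 2024.

\bibitem{HH93} R. H\"aggkvist and P. Hell. Universality of $A$-mote graphs. \emph{European Journal of Combinatorics} 14, 1993.

\bibitem{HJ63} A. W. Hales and R. I. Jewett. Regularity and positional games. \emph{Transactions of the American Mathematical Society} 106, 1963.

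\bibitem{HN19} J. Hubi\v{c}ka and J. Ne\v{s}et\v{r}il. All those Ramsey classes (Ramsey classes with closures and forbidden homomorphisms). \emph{Advances in Mathematics} 356, 2019.

\bibitem{KRH08} M. Kr\"otzsch, S. Rudolph, and P. Hitzler. Description logic rules. In \emph{Proc.\ ECAI}, 2008.

\bibitem{vL78} J. van Leeuwen. Effective constructions in well-partially-ordered free monoids. \emph{Discrete Mathematics} 21, 1978.

\bibitem{NR89} J. Ne\v{s}et\v{r}il and V. R\"odl. The partite construction and Ramsey set systems. \emph{Discrete Mathematics} 75, 1989.

\bibitem{Otto12} M. Otto. Highly acyclic groups, hypergraph covers, and the guarded fragment. \emph{Journal of the ACM} 59, 2012.

\end{thebibliography}
\end{document}
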